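# A Cheeger Inequality for the Product Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal $R$-way Product Cut of any graph, directed or not, is determined up to a factor $O(\log R)$ by the $R$ largest singular values of its page-rank matrix, once the rows of that matrix are suitably rescaled. The inequality has no square-root loss and does not depend on the size of the graph. Its proof gives a polynomial-time $O(\log R)$-approximation algorithm, whose output competes with every other partition at almost every vertex. The factor in the inequality is sharp, and under the Small-Set Expansion Hypothesis so is the approximation ratio.

## 1 Introduction

The *Product Cut* of Bresson, Laurent, Szlam and von Brecht [2] scores a partition $\mathcal P=(A_1,\dots,A_R)$ of a weighted graph on $n$ vertices by

$$\mathbf{Pcut}(\mathcal P)=\Big(\prod_{i\in V} g_i(\mathcal P)\Big)^{-1/n},\qquad g_i(\mathcal P)=\frac{\mathbf{pr}_{A(i)}(i)}{\mathbf{pr}_V(i)}. \tag{1}$$

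Here $A(i)$ is the cluster containing $i$, and $\mathbf{pr}_A$ is the personalized page-rank vector of $A$ with damping parameter $\alpha$. This objective was designed to resist the small perturbations that make the Normalized Cut return one giant cluster.

The Normalized Cut, however, comes with a spectral theory, in which eigenvalues certify that good clusters exist and eigenvectors find them. The Product Cut has had no such theory. Its exact relaxation in [2] is a convex *maximization* problem, and the algorithm given there is only guaranteed to reach a stationary point. To our knowledge, nothing better than the trivial approximation ratio $O(\min\{R,1/(1-\alpha)\})$ was known.

We supply this theory. Let $\mathbf{Pcut}^*_R$ be the optimal value over partitions into $R$ sets. We define a spectral quantity $\Sigma_R$ and prove that every graph satisfies

$$\frac1{\Sigma_R}\le \mathbf{Pcut}_R^*\le \frac{CL}{\Sigma_R},\qquad L:=\min\Big\{\log R,\ \frac1{1-\alpha}\Big\}, \tag{2}$$

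where $C$ is an absolute constant. A polynomial-time algorithm attains the upper bound. For every pair $(R,\alpha)$ the order $L$ is optimal in (2), and it is also the optimal approximation ratio if the Small-Set Expansion Hypothesis [13] holds.

The nearest relatives of (2) are the higher-order Cheeger inequalities [8, 10], recently made sharp in [9]. They lose a square root, and they produce sets that may cover a negligible part of the graph, whereas (1) depends on every vertex. The directed Cheeger inequalities of [7] also concern expansion and lose a square root. The $O(\log(1/\delta))$-approximation of the spectral profile in [14] is linear like ours, but it finds a single set of volume about $\delta$ in an undirected graph. One may also read (1) as a Nash welfare objective for coalition formation. In additively separable games with a bounded number of coalitions, such objectives can be NP-hard to approximate within any finite ratio [12]. Our proof relies on the sign pattern of the inverse of the page-rank matrix.

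## 2 The Spectral Bound

Let $V=\{1,\dots,n\}$, $2\le R\le n$ and $0<\alpha<1$. A graph is a non-negative matrix $W$ whose column sums form a positive diagonal matrix $D$. We allow loops and assume neither symmetry nor connectivity. Put

$$M=\frac{\mathrm{Id}-\alpha WD^{-1}}{1-\alpha},\qquad \Omega=M^{-1},\qquad \mathbf{pr}_A=\frac{\Omega\mathbf 1_A}{|A|}.$$

The Neumann series gives $\Omega_{ii}\ge1-\alpha$. Apart from this, the proof of (2) uses only that

$$M_{ij}\le0\ \ (i\ne j),\qquad \mathbf 1^TM=\mathbf 1^T,\qquad \Omega\ge0 \text{ entrywise}. \tag{3}$$

Let $m=\Omega\mathbf 1$, and let $K=\mathrm{diag}(m)^{-1}\Omega$, a row-stochastic matrix. The *gain* of vertex $i$ in (1) is then

$$g_i(\mathcal P)=\frac{n\,(K\mathbf 1_{A(i)})_i}{|A(i)|}\le \frac n{|A(i)|}. \tag{4}$$

It follows that (1) agrees with definition (6) of [2], and that $\mathbf{Pcut}^*_R\ge1/R$.

We write $\mathrm{GM}(\beta)$ for the geometric mean of a positive vector and $|v|$ for Euclidean length. The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations, with singular value decompositions and random samples as primitives.

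The Ky Fan norm $\|T\|_{(R)}$ is the sum of the $R$ largest singular values of $T$. It equals the maximum of $\langle T,X\rangle$ over the set $\mathcal X$ of matrices with operator norm at most $1$ and nuclear norm at most $R$. We define

$$\Sigma_R:=\inf_{\beta\in(0,\infty)^n}\frac{\|\mathrm{diag}(\beta)K\|_{(R)}}{\mathrm{GM}(\beta)} .$$

**Theorem 1** *The inequalities (2) hold for every graph. Moreover, a randomized algorithm running in expected polynomial time returns, with probability at least $1/2$, a partition into exactly $R$ non-empty sets with $\mathbf{Pcut}(\mathcal P)\le CL/\Sigma_R$.*

The lower bound is short. For a partition into at most $R$ sets, the projection $\Pi=\sum_r\mathbf 1_{A_r}\mathbf 1_{A_r}^T/|A_r|$ lies in $\mathcal X$ and satisfies $(K\Pi)_{ii}=g_i(\mathcal P)/n$. Hence

$$\frac{\mathrm{GM}(\beta)}{\mathbf{Pcut}(\mathcal P)}\le\frac1n\sum_i\beta_i\,g_i(\mathcal P)=\mathrm{tr}\big(\mathrm{diag}(\beta)K\Pi\big)\le\|\mathrm{diag}(\beta)K\|_{(R)}. \tag{5}$$

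The upper bound is proved in Section 3.

### 2.1 Stability Properties of the Bound and of Its Rounding

The weights $\beta$ cannot be omitted. Take a complete graph with loops, add $R-1$ isolated vertices with loops, and let $1-\alpha\le1/R$. Then $\|K\|_{(R)}=R$, just as for a graph made of $R$ perfect clusters. This is the kind of perturbation that destabilizes the Normalized Cut in [2]. Now give the isolated vertices weight $1/R$ and all others weight $1$. The norm drops to at most $2$, while $\mathrm{GM}(\beta)\to1$ as $n\to\infty$. So $\Sigma_R\le2+o(1)$, and the rescaled bound is not misled.

Rescaling rows to equalize their influence goes back at least to Forster [3]. Related ideas appear in Nash welfare versions of principal component analysis [16], and in a heuristic that learns a diagonal regularizer to suppress localized eigenvectors [17]. In our setting the rescaling yields a guarantee for individual vertices.

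**Theorem 2** *Let $\mathcal P$ be the output of Algorithm 1 below. For every graph and every $t\ge1$,*

$$\mathbb E\Big[\max_{\mathcal P'}\ \frac1n\,\#\big\{i:\ g_i(\mathcal P')>t\log R\cdot g_i(\mathcal P)\big\}\Big]\le Ct^{-1/9},$$

*where the maximum is over all partitions into at most $R$ sets.*

The competitor $\mathcal P'$ may be chosen after seeing $\mathcal P$, and it may favor any part of the graph at the expense of the rest. By (4), all but an expected fraction $Ct^{-1/9}$ of the vertices lie in clusters of size at most $nt\log R/g_i(\mathcal P')$. Thus a substantial set of vertices to which some partition gives gains much larger than $\log R$ will not be absorbed into a giant cluster, whatever the rest of the graph looks like.

## 3 The Algorithm

The algorithm first rescales $K$ until all vertices contribute about equally to its top singular values. It then clusters each dyadic band of singular vectors separately and merges the resulting cells at random.

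Let $T=\sum_k\sigma_ky_kv_k^T$ be a singular value decomposition. Let $\chi$ be the Euclidean projection of $(\sigma_k)$ onto $\{\chi\in[0,1]^n:\sum_k\chi_k\le R\}$, a softened indicator of the top $R$ indices. The *leverage* of vertex $i$ is

$$\lambda_i=\sum_k\chi_k\sigma_k\,y_k(i)^2 .$$

Set $\Lambda=2n(1+\log 2n)$ and $\tau=\sqrt{28\log R}$, and let $q$ be the probability that a standard Gaussian exceeds $\tau$.

---

**Algorithm 1** Rescaled Spectral Rounding

1. **Scale.** Start from $\beta=\mathbf 1$ and maintain $T=\mathrm{diag}(\beta)K$. While some $\lambda_i\notin[\frac12,\frac32]$, multiply that $\beta_i$ by $1+\frac1{4\Lambda^2}$ if $\lambda_i<\frac12$, and by $1-\frac1{4\Lambda^2}$ otherwise.

2. **Embed.** For each $\ell\ge0$ whose band $I_\ell=\{k:\chi_k>0,\ n2^{-\ell}<\sigma_k\le2n2^{-\ell}\}$ is non-empty, set
$$\eta_i^\ell=\big(\sqrt{\chi_k\sigma_k}\,y_k(i)\big)_{k\in I_\ell},\qquad \pi_\ell(i)=\frac{|\eta_i^\ell|^2}{n\lambda_i}.$$
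Let $V_\ell=\{i:\eta_i^\ell\ne0\}$. Put $a_i^\ell=\eta_i^\ell/|\eta_i^\ell|$ on $V_\ell$ and $a_i^\ell=0$ elsewhere. Partition each $V_\ell$ into cells by steps 3 and 4.

3. **Heavy cells.** For an unassigned $j\in V_\ell$, consider the set $S$ of unassigned $i\in V_\ell$ such that $a_i^\ell$ is within angle $\pi/6$ of $a_j^\ell$. While some such set has $\pi_\ell(S)\ge1/R$, make it a cell.

4. **Light cells.** Draw independent standard Gaussian vectors $\zeta_1,\zeta_2,\dots$ in $\mathbb R^{I_\ell}$. For each remaining $i\in V_\ell$, let $s(i)$ be the first $s$ with $\langle\zeta_s,a_i^\ell\rangle\ge\tau$. The non-empty sets $S_s=\{i:s(i)=s\}$ become cells.

5. **Merge.** Give every cell of every band an independent uniform label in $\{1,\dots,R\}$. Each vertex $i$ independently picks a band $\ell$ with probability $n\pi_\ell(i)$ and takes the label of its cell in that band. Split label classes arbitrarily until there are exactly $R$ non-empty sets.

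---

**Theorem 3** *Step 1 stops after at most $8\Lambda^3$ updates, and then $\|T\|_{(R)}\le2n$.*

The proof is a descent argument, given in the supplementary material. Since $\sigma_1\le2n$, the bands contain every $k$ with $\chi_k\sigma_k>0$. Therefore $\sum_\ell\pi_\ell(i)=1/n$, and step 5 is well defined. There are at most $n$ bands, and each needs $O(q^{-1}\log n)=R^{O(1)}\log n$ Gaussian vectors in expectation. So the expected running time is polynomial.

**The bands.** Write $p_\ell=\pi_\ell(V)$, and $p_S=\pi_\ell(S)$ for a cell $S$ of band $\ell$. Cells of different bands are regarded as distinct, so $\sum_\ell p_\ell=\sum_Sp_S=1$. We drop the superscript $\ell$ when the band is fixed.

Orthonormality of the $y_k$ gives $\sum_i\eta_i\eta_i^T=\mathrm{diag}(\chi_k\sigma_k)_{k\in I_\ell}$. Since $\lambda_i\ge1/2$, we obtain for all vectors $v$

$$\sum_i\pi_\ell(i)\langle a_i,v\rangle^2\le2^{2-\ell}|v|^2,\qquad\text{and}\qquad \sum_\ell2^\ell p_\ell\le4\sum_k\chi_k\le4R. \tag{6}$$

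Next let $\tilde x_i=(\sqrt{\chi_k/\sigma_k}\,v_k(i))_{k\in I_\ell}$. Then $T\tilde x=\eta$, where matrices act on vector-valued functions coordinate by coordinate. By Cauchy–Schwarz and $\lambda_i\le3/2$,

$$\Big(\sum_i|\tilde x_i|\Big)^2\le n\sum_{k\in I_\ell}\frac{\chi_k}{\sigma_k}\le\frac{4^\ell}n\sum_{k\in I_\ell}\chi_k\sigma_k\le\frac32\,4^\ell p_\ell .$$

Put $x=\tilde x/\sum_i|\tilde x_i|$ and $z=\Omega x$. Each $z_i$ is a positive multiple of $\eta_i$, and $|\eta_i|^2\ge n\pi_\ell(i)/2$. Consequently

$$\sum_i|x_i|=1,\qquad z_i=|z_i|\,a_i,\qquad \frac{\beta_i|z_i|}{m_i}\ge2^{-\ell}\sqrt{\frac{n\pi_\ell(i)}{3p_\ell}}. \tag{7}$$

Each band is thus the page-rank of a vector-valued source of mass one. We will replace this source by non-negative sources, one for each cell. For $S\subset V_\ell$ define

$$\mathrm{cost}(S)=\min\Big\{\sum_j\mu_j:\ \mu\ge0,\ \ (\Omega\mu)_i\ge|z_i|\ \text{ for all }i\in S\Big\}.$$

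**Two consequences of the sign pattern.** For any $\psi:V\to\mathbb R$ with positive part $\psi_+$, the first condition in (3) gives a discrete form of Kato's inequality [6]:

$$(M\psi_+)_i\le\mathbf 1\{\psi_i>0\}\,(M\psi)_i. \tag{8}$$

Our first lemma is a version of Hopf's maximal inequality [4]. It says that no source is much better for a cluster than the uniform source on that cluster.

**Lemma 1** *Let $A\ne\emptyset$, let $\mu$ be a probability vector, and let $t>0$. At most $|A|/t$ vertices $i\in A$ satisfy $(\Omega\mu)_i>t\,\mathbf{pr}_A(i)$.*

**Proof.** Take $\psi=\Omega\mu-t\,\mathbf{pr}_A$. By (3) and (8),

$$0\le\mathbf 1^T\psi_+=\mathbf 1^TM\psi_+\le\sum_{i:\psi_i>0}\Big(\mu_i-\frac{t\,\mathbf 1_A(i)}{|A|}\Big)\le1-\frac{t\,|A\cap\{\psi>0\}|}{|A|}.\qquad\square$$

The second lemma replaces the sweep cut in the classical proof of Cheeger's inequality. It is an $\ell^1$ estimate and uses no Dirichlet form, which is why we need no reversibility and lose no square root.

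**Lemma 2** *For each band there is a vector $\nu\ge0$ with $\sum_j\nu_j\le1$ and the following property. If $\xi\in\mathbb R^{I_\ell}$, $\kappa\ge0$ and $\langle\xi,a_i\rangle\ge\kappa+1$ for all $i\in S$, then*

$$\mathrm{cost}(S)\le\sum_j\mathbf 1\{\langle\xi,a_j\rangle>\kappa\}\,\big(|\langle\xi,x_j\rangle|+\kappa\nu_j\big).$$

**Proof.** Write $|z|$ for the function $j\mapsto|z_j|$. We have $|z_j|\ge\langle a_i,z_j\rangle$, with equality when $j=i$. So (3) gives

$$(M|z|)_i\le\langle a_i,(Mz)_i\rangle\le|x_i|.$$

Hence the positive part of $M|z|$ has sum at most $1$. Since $\mathbf 1^TM|z|=\mathbf 1^T|z|\ge0$, the same is true of its negative part $\nu=(-M|z|)_+$.

Now put $\psi_j=\langle\xi,z_j\rangle-\kappa|z_j|$, and let $\mu_j$ be the $j$-th summand in the statement. We have $\psi_j>0$ exactly when $\langle\xi,a_j\rangle>\kappa$. Also $(M\psi)_j=\langle\xi,x_j\rangle-\kappa(M|z|)_j$. Thus (8) gives $M\psi_+\le\mu$, and multiplying by $\Omega\ge0$ gives $\psi_+\le\Omega\mu$. Finally, $\psi_i\ge|z_i|$ on $S$. $\square$

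Lemma 2 reduces the cost of a cell to a question about spherical caps. For heavy cells we answer it with the isotropy (6), in the spirit of [8]. The light cells are Gaussian caps of the kind used in [5]. The supplementary material contains both computations.

**Theorem 4** *Fix a band $\ell$.*

*(i) Heavy cells exist only if $2^\ell\le6R$, and $\sum_{S\text{ heavy}}p_S\,\mathrm{cost}(S)\le2^{7-\ell}$.*

*(ii) For every $s$ we have $\mathbb E\,\mathrm{cost}(S_s)\le8\tau^2q$. For every $i\in V_\ell$ outside the heavy cells we have $\mathbb E\,\pi_\ell(S_{s(i)})\le2/R$.*

We can now prove the central result. It says that the numbers $b_i:=n/\beta_i$ computed in step 1 are benchmarks that no partition beats by much, and that the algorithm nearly meets.

**Theorem 5** *Every partition $\mathcal P'$ into at most $R$ sets, and the output $\mathcal P$ of Algorithm 1, satisfy*

$$\frac1n\sum_i\frac{g_i(\mathcal P')}{b_i}\le2,\qquad\qquad \frac1n\sum_i\mathbb P\Big[\frac{b_i}{g_i(\mathcal P)}>t\log R\Big]\le Ct^{-1/8}\quad(t\ge1). \tag{9}$$

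**Proof.** The first inequality follows from (5) and Theorem 3.

For the second, let $\mu_S$ attain $\mathrm{cost}(S)$, which is positive for every cell. For each label $r$ carried by some cell, define

$$P_r=\sum_{S\text{ labeled }r}p_S,\qquad \mu^{(r)}=\frac1{P_r}\sum_{S\text{ labeled }r}\frac{p_S\,\mu_S}{\mathrm{cost}(S)} .$$

Then $\mu^{(r)}$ is a probability vector.

Draw a uniform vertex $i$, independently of the algorithm. Let $\ell$ be the band it picks, $S$ its cell in that band, and $r$ its label. The pair $(i,\ell)$ has law $\pi_\ell(i)$ and is independent of the cells and their labels. In particular, given the cells, each cell $S$ is selected with probability $p_S$. Define

$$Y_1=\frac{(\Omega\mu^{(r)})_i}{\mathbf{pr}_{A(i)}(i)},\qquad Y_2=\frac{P_r}{p_S+1/R},\qquad Y_3=\frac{p_\ell}{n\pi_\ell(i)}.$$

Each final cluster lies within one label class. Applying Lemma 1 to every cluster, for a fixed run of the algorithm, gives $\mathbb P[Y_1>u]\le1/u$. Averaging over the labels gives $\mathbb EY_2\le1$. Also $\mathbb EY_3\le\sum_{i,\ell}p_\ell/n=1$.

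We have $(\Omega\mu^{(r)})_i\ge p_S|z_i|/(P_r\,\mathrm{cost}(S))$. Together with (7), this yields

$$\frac{b_i}{g_i(\mathcal P)}=\frac{m_i}{\beta_i\,\mathbf{pr}_{A(i)}(i)}\le Y_1Y_2\sqrt{3Y_3}\;Z,\qquad Z:=2^\ell\,\mathrm{cost}(S)\Big(1+\frac1{Rp_S}\Big). \tag{10}$$

If $S$ is heavy, then $Z\le Y_4:=2^{\ell+1}\mathrm{cost}(S)$. Set $Y_4=0$ when $S$ is light. By Theorem 4(i), each band contributes at most $2^8$ to the mean of $Y_4$, and

$$\mathbb EY_4\le2^8\,(1+\log_26R)\le C\log R .$$

If $S=S_s$ is light, put $\rho_\ell=2^\ell/R$. Then $Z=Y_5Y_6Y_7Y_8^2$, where

$$Y_5=\frac{\rho_\ell\,(1-q)^{s-1}}{(1+\rho_\ell)^2}\,\frac{\mathrm{cost}(S)}{p_S},\qquad Y_6=(1-q)^{1-s},\qquad Y_7=1+Rp_S,\qquad Y_8=1+\rho_\ell .$$

Set these four variables to zero when $S$ is heavy. Theorem 4(ii) gives

$$\mathbb EY_5\le\sum_\ell\min\{\rho_\ell,\rho_\ell^{-1}\}\sum_{s\ge1}(1-q)^{s-1}\,8\tau^2q\le32\tau^2\le C\log R,$$

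and also $\mathbb EY_7\le3$. Given $(i,\ell)$, the index $s$ is geometric with parameter $q$, so $\mathbb P[Y_6>u]\le1/u$. By (6), $\mathbb EY_8\le5$.

Let $u\ge3$. By Markov's inequality and a union bound, with probability at least $1-C/u$ we have $Y_4,Y_5\le u\log R$ while the other six variables are at most $u$. On that event, (10) is at most $\sqrt3\,u^{15/2}\log R\le u^8\log R$. Taking $u=t^{1/8}$ proves the claim for $t\ge3^8$. For smaller $t$ it is trivial once $C\ge3$. $\square$

**Proof of Theorem 2.** If $g_i(\mathcal P')>t\log R\cdot g_i(\mathcal P)$, then either $g_i(\mathcal P')>t^{1/9}b_i$ or $b_i>t^{8/9}\log R\cdot g_i(\mathcal P)$. By (9), the first alternative holds for at most a fraction $2t^{-1/9}$ of the vertices, whatever $\mathcal P'$ is. The second does not involve $\mathcal P'$ and holds for an expected fraction at most $Ct^{-1/9}$. $\square$

**Proof of Theorem 1.** Integrating the tail bound in (9) gives

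$$\mathbb E\ \frac1n\sum_i\Big(\log\frac{b_i}{g_i(\mathcal P)\log R}\Big)_+\le C .$$

By Markov's inequality, $\mathbf{Pcut}(\mathcal P)\le C\log R/\mathrm{GM}(b)$ with probability at least $1/2$. Theorem 3 gives $\Sigma_R\le2n/\mathrm{GM}(\beta)=2\,\mathrm{GM}(b)$. This proves the theorem with $\log R$ in place of $L$.

The case $R=2$ now gives $\Sigma_2\le C/\mathbf{Pcut}_2^*\le2C$. Hence $\Sigma_R\le R\,\Sigma_2\le CR$ for all $R$. Any partition $\mathcal P_0$ into $R$ sets of size at most $2n/R$ has $g_i(\mathcal P_0)\ge R(1-\alpha)/(2m_i)$. Since $\sum_im_i=n$, we have $\mathrm{GM}(m)\le1$, and so

$$\mathbf{Pcut}(\mathcal P_0)\le\frac2{(1-\alpha)R}\le\frac C{(1-\alpha)\Sigma_R}.$$

The algorithm returns the better of $\mathcal P$ and $\mathcal P_0$. $\square$

Every run also provides a certificate, since (9) implies $\mathbf{Pcut}^*_R\ge1/(2\,\mathrm{GM}(b))$. On connected undirected graphs, the monotone iteration of [2] can be started from the output without losing the guarantee of Theorem 1.

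## 4 Lower Bounds

It remains to show that the factor $L$ cannot be improved, even for connected regular undirected graphs. Write $\theta(S)=|S|/n$ and $\langle f,h\rangle_V=\frac1n\sum_if_ih_i$. Let $\Gamma_\rho(\theta)$ be the probability that two $\rho$-correlated standard Gaussians both fall below their $\theta$-quantile. We use two published results.

*Hypercontractivity* [11]. For $0\le\rho\le1$ we have $\Gamma_\rho(\theta)\le\theta^{2/(1+\rho)}$. Likewise, the noise operator $T_\rho$ on a Boolean cube satisfies $\langle\mathbf 1_S,T_\rho\mathbf 1_S\rangle_V\le\theta(S)^{2/(1+\rho)}$.

*Hardness of expansion* ([15, Theorem 3.5], in the form stated in [1, Conjecture 2.19]). Assume the Small-Set Expansion Hypothesis. For every $R$ and all $\varepsilon,\gamma>0$, it is NP-hard to distinguish the following two cases for a regular undirected graph with transition matrix $Q_0$.

- **Yes:** the vertices split into $R$ sets of equal size, each sending at most a fraction $2\varepsilon$ of its edge weight outside itself.
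- **No:** every set $S$ satisfies $\langle\mathbf 1_S,Q_0\mathbf 1_S\rangle_V\le\Gamma_{1-\varepsilon/2}(\theta(S))+\gamma$.

**Theorem 6** *There is an absolute constant $c>0$ such that the following hold for all $R\ge2$ and $0<\alpha<1$.*

*(i) Some connected regular undirected graph has $\mathbf{Pcut}_R^*\ge cL/\Sigma_R$.*

*(ii) Assume the Small-Set Expansion Hypothesis. If $\alpha$ is rational and $cL>1$, then it is NP-hard to approximate $\mathbf{Pcut}_R^*$ within a factor $cL$ on such graphs.*

Both parts rest on the next lemma, which is proved in the supplementary material.

**Lemma 3** *Let $1\le N\le\frac1{16}\log R$, and suppose $M=\mathrm{Id}+N(\mathrm{Id}-Q)$ with $Q$ symmetric and stochastic.*

*(a) If $V$ splits into $R$ equal sets $A$ with $\sum_{i\in A,\,j\notin A}Q_{ij}\le3|A|/N$, then $\mathbf{Pcut}_R^*\le4/R$.*

*(b) If $\langle\mathbf 1_S,Q\mathbf 1_S\rangle_V\le\theta(S)^{1+1/(4N)}+R^{-4}$ for all $S$, then $\mathbf{Pcut}_R^*\ge cN/R$.*

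**Proof of Theorem 6.** By taking $c\le1/32$ we may assume $L\ge32$. Put $N=\lfloor L/16\rfloor$, so that $L/32\le N\le\alpha/(1-\alpha)$. For any symmetric stochastic $Q$, the matrix

$$W=\mathrm{Id}-\frac{N(1-\alpha)}\alpha(\mathrm{Id}-Q)$$

is a regular undirected graph with $M=\mathrm{Id}+N(\mathrm{Id}-Q)$. It is connected if all entries of $Q$ are positive. Let $\rho=1-1/(2N)$, and note that $2/(1+\rho)\ge1+1/(4N)$.

For (i), take $Q=T_\rho$ on $\{-1,1\}^R$. Hypercontractivity and Lemma 3(b) give $\mathbf{Pcut}_R^*\ge cN/R$. Let $X$ be the orthogonal projection onto the span of the $R$ coordinate functions. Then $X_{ii}=R/n$ and $KX=\frac23X$. So for every $\beta$,

$$\|\mathrm{diag}(\beta)K\|_{(R)}\ge\mathrm{tr}\big(\mathrm{diag}(\beta)KX\big)=\frac{2R}{3n}\sum_i\beta_i\ge\frac{2R}3\,\mathrm{GM}(\beta).$$

Thus $\Sigma_R\ge2R/3$, which proves (i).

For (ii), take a hard instance $Q_0$ with $\varepsilon=1/N$ and $\gamma=R^{-4}$, and put $Q=(1-\frac1N)Q_0+\frac1{Nn}\mathbf 1\mathbf 1^T$. In the Yes case, $Q$ satisfies the hypothesis of Lemma 3(a). In the No case it satisfies that of Lemma 3(b), because both $\Gamma_\rho(\theta)$ and $\theta^2$ are at most $\theta^{1+1/(4N)}$. The optimal values in the two cases differ by a factor of at least $cN/4$. $\square$

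Theorems 1 and 6 determine the accuracy of the spectral bound up to a constant for all $R$ and $\alpha$. Under the Small-Set Expansion Hypothesis they also determine the approximability of the Product Cut. Our constants and the exponent in the running time are large. The results describe the dependence on $R$ and $\alpha$, and we make no claim about the practical performance of Algorithm 1.

# Supplementary Material

## A Proof of Theorem 3

Define the smoothed norm

$$J(T)=\max_{X\in\mathcal X}\Big(\langle T,X\rangle-\tfrac12\|X\|_F^2\Big).$$

By von Neumann's trace inequality, the maximizer is $X_T=\sum_k\chi_ky_kv_k^T$. Thus $\lambda_i$ is the inner product of the $i$-th rows of $T$ and $X_T$.

Strong concavity gives $\langle T,X\rangle-\frac12\|X\|_F^2\le J(T)-\frac12\|X-X_T\|_F^2$ for all $X\in\mathcal X$. Adding $\langle H,X\rangle$ and maximizing over $X$, we get

$$J(T+H)\le J(T)+\langle H,X_T\rangle+\tfrac12\|H\|_F^2. \tag{11}$$

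Let $F=J(T)-\sum_i\log\beta_i$. Initially $F$ is at most the nuclear norm of $K$. This is at most $n$, because each row of $K$ has length at most one.

Since $K\mathbf 1=\mathbf 1$, we always have $\sigma_1\ge\mathbf 1^TT\mathbf 1/n\ge\mathrm{GM}(\beta)$. We also have $J(T)\ge\sigma_1-\frac12$ and $n\log\sigma_1\le\sigma_1/2+n\log2n-n$. Therefore

$$F\ge\sigma_1/2-n\log2n .$$

In particular, $\sigma_1\le\Lambda$ as long as $F\le n$.

An update multiplies row $i$ of $T$ by $1+h$, where $|h|=1/(4\Lambda^2)$ and $h(\lambda_i-1)\le-|h|/2$. That row has length at most $\sigma_1\le\Lambda$. By (11) and $-\log(1+h)\le-h+h^2$, the change in $F$ is at most

$$h(\lambda_i-1)+h^2\big(\tfrac12\Lambda^2+1\big)\le-\frac{|h|}2+h^2\Lambda^2=-\frac1{16\Lambda^2}.$$

By induction, $F$ stays in $[-n\log2n,\,n]$, an interval of length $\Lambda/2$. So there are at most $8\Lambda^3$ updates. At termination,

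$$\|T\|_{(R)}\le J(T)+\frac R2\le\sum_i\lambda_i+\frac R2\le2n.\qquad\square$$

## B Proof of Theorem 4

**(i)** If $j$ is the center of a heavy cell, then (6) with $v=a_j$ gives $\frac3{4R}\le2^{2-\ell}$. Hence $2^\ell\le6R$.

Any two directions in a heavy cell $S$ are within angle $\pi/3$, so their inner product is at least $1/2$. The vector

$$\xi_S=\frac4{p_S}\sum_{i\in S}\pi_\ell(i)\,a_i$$

therefore satisfies $\langle\xi_S,a_i\rangle\ge2$ on $S$. The cells are disjoint, so Jensen's inequality and (6) give

$$\sum_{S\text{ heavy}}p_S\langle\xi_S,v\rangle^2\le2^{6-\ell}|v|^2\qquad\text{for all }v. \tag{12}$$

Apply Lemma 2 with $\kappa=1$, noting that $\mathbf 1\{u>1\}\le\min\{|u|,u^2\}$. Using Cauchy–Schwarz and (12), we find

$$\begin{aligned}\sum_{S\text{ heavy}}p_S\,\mathrm{cost}(S)&\le\sum_j\sum_{S\text{ heavy}}p_S\Big(|\langle\xi_S,a_j\rangle|\,|\langle\xi_S,x_j\rangle|+\langle\xi_S,a_j\rangle^2\nu_j\Big)\\&\le2^{6-\ell}\sum_j\big(|x_j|+\nu_j\big)\le2^{7-\ell}.\end{aligned}$$

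**(ii)** Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail, and put $\tau_0=\tau-1/\tau$. We use $\tau^2>19$ and the Mills ratio bounds $\varphi(u)/(u+1/u)\le\bar\Phi(u)\le\varphi(u)/u$. They give

$$\varphi(\tau_0)\le e\,\varphi(\tau)\le3\tau q,\qquad \bar\Phi(\tau_0)\le4q .$$

Apply Lemma 2 to $S_s$ with $\xi=\tau\zeta_s$ and $\kappa=\tau^2-1$. The indicator there is that of the event $E_j=\{\langle\zeta_s,a_j\rangle>\tau_0\}$, which is empty if $a_j=0$. Otherwise $\mathbb P[E_j]\le4q$. Splitting $x_j$ into its components along and orthogonal to $a_j$ gives

$$\mathbb E\big[|\langle\zeta_s,x_j\rangle|\,\mathbf 1_{E_j}\big]\le\big(\varphi(\tau_0)+\bar\Phi(\tau_0)\big)|x_j|\le4\tau q\,|x_j| .$$

Summing over $j$ yields $\mathbb E\,\mathrm{cost}(S_s)\le4\tau^2q\sum_j(|x_j|+\nu_j)\le8\tau^2q$.

Now let $i$ remain after step 3. By the stopping rule, the remaining vertices within angle $\pi/6$ of $a_i$ have $\pi_\ell$-mass less than $1/R$. Let $j$ be any other remaining vertex. Then $|a_i+a_j|\le2\cos(\pi/12)$. Conditioning on the first Gaussian vector that captures $i$ or $j$ gives

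$$\mathbb P[s(i)=s(j)]\le\frac{\mathbb P[\langle\zeta_1,a_i+a_j\rangle\ge2\tau]}q\le\frac{\bar\Phi(\tau/\cos(\pi/12))}{\bar\Phi(\tau)}\le e^{-\frac{\tau^2}2\tan^2(\pi/12)}\le\frac1R .$$

Here we used that $e^{u^2/2}\bar\Phi(u)$ is decreasing and that $\tan^2(\pi/12)>1/14$. Since $p_\ell\le1$, it follows that $\mathbb E\,\pi_\ell(S_{s(i)})\le2/R$. $\square$

## C Proof of Lemma 3

Here $M\mathbf 1=\mathbf 1$, so $K=\Omega$. For a cluster $A$ put $u=\Omega\mathbf 1_A$. This function takes values in $[0,1]$, is positive on $A$, and has mean $\theta(A)$. The gain of a vertex $i\in A$ is $u_i/\theta(A)$.

**(a)** For $i\in A$, dividing the equation $(Mu)_i=1$ by $u_i$ gives

$$\frac1{u_i}=1+N\sum_jQ_{ij}\Big(1-\frac{u_j}{u_i}\Big).$$

Sum over $i\in A$. The terms with $j\in A$ have non-positive total, by symmetry of $Q$ and the inequality $u_j/u_i+u_i/u_j\ge2$. The terms with $j\notin A$ contribute at most $3|A|$. So $1/u_i$ has average at most $4$ on $A$, and $1/g_i$ has average at most $4/R$ on $V$. The geometric mean of $1/g_i$ is no larger.

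**(b)** Put $\delta=R^{-1/4}$ and

$$\mathcal E(f)=\langle f,(\mathrm{Id}-Q)f\rangle_V=\frac1{2n}\sum_{i,j}Q_{ij}(f_i-f_j)^2 .$$

Since $\delta^{1/(4N)}\le1/e$, the hypothesis gives

$$\mathcal E(\mathbf 1_S)\ge\tfrac12\theta(S)-R^{-4}\qquad\text{whenever }\theta(S)\le\delta. \tag{13}$$

Let $\bar u$ be the average of $u$ over $A$. Suppose first that $R^{-2}\le\theta(A)\le R^{-1/2}$. By Markov's inequality, the support of $f=(u-\delta)_+$ has relative size at most $\theta(A)/\delta\le\delta$. Integrate (13) over the level sets $\{f^2>s\}$ for $0<s<1$, and apply Cauchy–Schwarz:

$$\tfrac12\|f\|_V^2-R^{-4}\le\frac1{2n}\sum_{i,j}Q_{ij}|f_i^2-f_j^2|\le\sqrt{2\mathcal E(f)}\,\|f\|_V\le2\mathcal E(f)+\tfrac14\|f\|_V^2 .$$

Thus $\|f\|_V^2\le8\mathcal E(f)+4R^{-4}$. Moreover,

$$N\mathcal E(f)\le N\mathcal E(u)\le\langle u,Mu\rangle_V=\theta(A)\,\bar u .$$

Combining these bounds gives

$$\bar u\le\delta+\frac{\|f\|_V}{\sqrt{\theta(A)}}\le\delta+\sqrt{\frac{8\bar u}N}+\frac2R\le\delta+\frac{\bar u}2+\frac4N+\frac2R .$$

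Since $N\le\frac1{16}\log R$, we conclude that $\bar u\le C/N$.

Now take any partition into $R$ sets, with relative sizes $\theta_r$ and corresponding averages $\bar u_r\le1$. Jensen's inequality within each cluster gives

$$-\log\mathbf{Pcut}(\mathcal P)\le\sum_r\theta_r\log(\bar u_r/\theta_r).$$

The clusters with $\theta_r<R^{-2}$ contribute at most $1$ in total, because $\theta\log(1/\theta)\le\sqrt\theta$. Replace their ratios $\bar u_r/\theta_r$ by $1$ and apply Jensen's inequality again. At most $\sqrt R$ clusters have $\theta_r>R^{-1/2}$, so

$$-\log\mathbf{Pcut}(\mathcal P)\le1+\log\Big(1+\sum_{r:\,\theta_r\ge R^{-2}}\bar u_r\Big)\le1+\log\Big(1+\sqrt R+\frac{CR}N\Big).$$

Hence $\mathbf{Pcut}(\mathcal P)\ge cN/R$. $\square$
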